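\documentclass{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\ared}{ared}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dvg}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\dd}{\,\mathrm{d}}
\numberwithin{equation}{section}

\title{A Sharp Local-to-Global Principle for Domain Decomposition with Total Variation Regularization}
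\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal domain decomposition methods for total variation problems change the unknown on one patch at a time. In integer optimal control, they are known to produce stationary accumulation points, but without a rate. In convex denoising, they are known to miss the minimizer on some instances.

We prove that the reduction predicted by any full-domain step is at most a constant multiple of the best reduction on a patch plus a superlinear power of the $L^1$ step length. We determine the optimal power: it is $1+1/d$ for bounded gradients and $2$ for gradients that are Lipschitz in space. The result holds on boxes and smooth domains in dimensions $2\le d\le7$. It yields an iteration complexity bound and a stronger optimality condition for the block-SLIP algorithm of Baraldi and Manns. It also determines when the primal overlapping Schwarz method solves the Rudin--Osher--Fatemi problem. If every plateau of the minimizer lies in a patch with a uniform margin, the method converges from every bounded initial point at an algebraic rate. For generic data, it fails from some initial point as soon as one plateau lies in no patch.
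\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^d$ be a bounded domain, $\alpha>0$, and $W=\{w_1<\dots<w_M\}\subset\mathbb Z$. We study the integer optimal control problem
\begin{equation}\label{eq:p}
\min_w\ J(w)\coloneqq F(w)+\alpha\TV(w)\quad\text{s.t.}\quad w(x)\in W\text{ for a.e.\ }x\in\Omega \tag{P}
\end{equation}
with a differentiable $F:L^1(\Omega)\to\R$. Let $\BV_W(\Omega)$ denote the feasible functions of bounded variation. For $g=\nabla F(w)$, a step from $w$ to $v$ has the predicted reduction
\[
\pred_g(w,v)\coloneqq(g,w-v)_{L^2}+\alpha\TV(w)-\alpha\TV(v).
\]
The trust-region algorithm SLIP \cite{LM,MS} solves the subproblems
\begin{equation}\label{eq:trp}
\max_{v\in\BV_W(\Omega)}\ \pred_g(w,v)\quad\text{s.t.}\quad\|v-w\|_{L^1}\le\Delta,\quad v=w\text{ on }\Omega\setminus D \tag{TRP}
\end{equation}
with $D=\Omega$. Their discretizations are expensive integer programs when $d\ge2$ \cite{MSe}. Baraldi and Manns \cite{BM} therefore let $D$ range over a family $\calD$ of small overlapping patches. They show that stationarity with respect to smooth deformations of the interfaces can be tested patch by patch. They deduce that their greedy algorithm, block-SLIP, has stationary accumulation points. A randomized variant has this property almost surely \cite{BMMS}. These results are qualitative. They do not say how much of the available descent is lost through the restriction to patches.

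The same question arises for the Rudin--Osher--Fatemi problem \cite{ROF}
\begin{equation}\label{eq:rof}
\min_{u\in\BV(\Omega)}\ R(u)\coloneqq\tfrac12\|u-f\|_{L^2}^2+\alpha\TV(u). \tag{ROF}
\end{equation}
Fornasier, Langer, and Sch\"onlieb \cite{FLS} proposed to minimize a discretization of $R$ over one overlapping patch after another. Counterexamples later showed that such primal methods can stop at a wrong point; see \cite{LN} and the surveys \cite{La,LP}. Hinterm\"uller and Langer \cite{HL} bound the error of the limit a posteriori. The available convergence theorems concern the dual problem \cite{CTWY,Pa} or modified primal methods derived from it \cite{LG,LN}. Baraldi and Manns point out that their result is compatible with the counterexamples because their optimality condition only involves the interfaces.

In both problems, the obstacle is the cost of splitting a step into patch steps. Cutting it along the patch boundaries creates new interfaces whose area is proportional to the $L^1$ length of the step. The predicted reduction has the same order, so the cut can consume all of it.

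\subsection{Contribution}
We show that a step can be split at a cost of higher order. Let $g$ be $\beta$-H\"older continuous, where $\beta=0$ means bounded, and put
\begin{equation}\label{eq:exp}
p\coloneqq1+\frac{1+\beta}{2+(d-2)(1-\beta)}\in\Big[1+\frac1d,\,2\Big].
\end{equation}
Theorem~\ref{thm:main} states that all feasible $w$ and $v$ satisfy
\[
\pred_g(w,v)\le C\cdot(\text{best predicted reduction at $w$ on one patch})+K\|v-w\|_{L^1}^p .
\]
The exponent is optimal for all $2\le d\le7$ and $\beta\in[0,1]$ (Theorem~\ref{thm:sharp}). For $\beta=1$, the remainder has the order of the linearization error that SLIP incurs anyway.

We draw two consequences. First, block-SLIP in its published form needs $O(\varepsilon^{-p/(p-1)})$ iterations to reach an $\varepsilon$-critical point of the \emph{full-domain} subproblem. Its accumulation points $\bar w$ satisfy $J(v)\ge J(\bar w)-K\|v-\bar w\|_{L^1}^p$ for all feasible $v$ (Theorem~\ref{thm:slip}).

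Second, $n$ sweeps of the primal Schwarz method for \eqref{eq:rof} leave an $L^2$ error of at most $C(n^{-1/(d+2)}+m^{1/(d+1)})$. Here $m$ is the largest volume by which a plateau of the minimizer protrudes from the patch that fits it best (Theorem~\ref{thm:schwarz}). A converse holds for generic data (Theorem~\ref{thm:converse}). Together, they identify the exact overlap that separates convergence from failure (Corollary~\ref{cor:threshold}).

Several tools are borrowed. Splitting with a partition of unity and monotone Schwarz iterations go back to Lions \cite{Li}. Replacing a set by a penalized minimizer in order to use regularity theory is due to White \cite{Wh} and Cicalese and Leonardi \cite{CL}; see also \cite{AFM,JP}. Those works study a neighborhood of one smooth critical surface, whereas our estimate is uniform over all pairs $w,v$. The level set description of \eqref{eq:rof} follows Chambolle \cite{Ch}, and the genericity argument follows Bernard and Contreras \cite{BC}.

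Our assumptions on $\Omega$ and $d$ are more restrictive than those in \cite{BM}, and our constants are not explicit. We do not claim that the two rates in the error bound are optimal. All results concern the isotropic total variation in function space. Isotropy cannot simply be dropped; see Remark~\ref{rem:grid}.

\subsection{Structure of the remainder}
Section~\ref{sec:notation} fixes the setting, and Section~\ref{sec:main} proves the local-to-global inequality. Sections~\ref{sec:slip} and~\ref{sec:schwarz} apply it to \eqref{eq:p} and \eqref{eq:rof}. Section~\ref{sec:examples} shows that the exponent is optimal.

\section{Notation}\label{sec:notation}
We write $|A|$ for the Lebesgue measure and identify sets that differ by a null set. The letters $E,G,H$ denote subsets of $\Omega$ with finite relative perimeter $P(E)\coloneqq\TV(\chi_E)$. We use the standard facts on such sets from \cite{Ma}. We put $\|g\|_0\coloneqq\|g\|_{L^\infty}$ and $\|g\|_\beta\coloneqq\|g\|_{C^{0,\beta}(\bar\Omega)}$ for $\beta\in(0,1]$. Given $g$, we define
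\[
\mu_E\coloneqq|D\chi_E|+g\chi_E\dd x,\qquad\En(E)\coloneqq\mu_E(\Omega)=P(E)+\int_Eg\dd x .
\]
This energy is submodular:
\begin{equation}\label{eq:sub}
\En(E\cap H)+\En(E\cup H)\le\En(E)+\En(H).
\end{equation}
We call $E$ \emph{minimal on $D$} if $\En(E)\le\En(G)$ whenever $G\sd E\subset D$. For $D\subset\Omega$, let
\[
D_r\coloneqq\{x\in\Omega\mid\dist(x,\Omega\setminus D)>r\},\qquad\dist(x,\emptyset)\coloneqq\infty.
\]
Note that $D_{r+s}\subset(D_r)_s$. The following assumption holds throughout.

\begin{assumption}\label{ass}
Let $2\le d\le7$, and let $\Omega$ be an open box or a bounded domain with $C^\infty$ boundary. Let $\calD$ be a family of $N<\infty$ open subsets of $\Omega$, and let $\delta>0$ be such that the sets $D_{2\delta}$, $D\in\calD$, cover $\Omega$.
\end{assumption}

We use the cut-off functions $\zeta_D\coloneqq\min\{1,\dist(\cdot,\Omega\setminus D)/\delta\}$. They vanish outside $D$ and equal one on $D_\delta$.

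A set $E$ is a \emph{$\Lambda$-minimizer} if $P(E)\le P(G)+\Lambda|G\sd E|$ for all $G$. We use the same definition on a flat torus. For fixed $\Lambda$, these sets form a compact subset of $L^1$: their perimeters are bounded, and the inequality passes to limits. We need the following regularity result. For the torus, see \cite[Theorems 21.14, 26.5, 26.6, 28.1]{Ma}. For smooth domains, see \cite[Theorems 3.2, 3.3]{JP}, which rest on work of Gr\"uter and Jost.

\begin{proposition}\label{prp:reg}
Let $\hat\Omega$ be a flat torus or the closure of a bounded smooth domain, of dimension $2\le d\le7$.
\begin{enumerate}
\item The relative boundary $\Sigma_E$ of (a representative of) a $\Lambda$-minimizer $E$ is a compact $C^1$ hypersurface, possibly empty. Its boundary is $\Sigma_E\cap\partial\hat\Omega$, where it meets $\partial\hat\Omega$ orthogonally.
\item If $\Lambda$-minimizers $E_k$ converge to $E$ in $L^1$, then every neighborhood of $\Sigma_E$ eventually contains $\Sigma_{E_k}$. Moreover, $\Sigma_{E_k}\ni x_k\to x$ implies $n_{E_k}(x_k)\to n_E(x)$ for the outer unit normals.
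\end{enumerate}
\end{proposition}

\section{Relation of Global Descent to Patch Problems}\label{sec:main}
We fix $\beta\in[0,1]$, $b>0$, $L\ge0$, and $p$ from \eqref{eq:exp}. The descent that is available on patches is measured by
\begin{align*}
\Gamma(w)&\coloneqq\sup\big\{\pred_g(w,v)-L\|v-w\|_{L^1}^p\ \big|\ v\in\BV_W(\Omega),\ v=w\text{ outside some }D\in\calD\big\},\\
\gamma(E)&\coloneqq\sup\big\{\En(E)-\En(G)-L|G\sd E|^p\ \big|\ G\sd E\subset D\text{ for some }D\in\calD\big\}.
\end{align*}
Both quantities are finite and nonnegative. The parameter $L$ discounts long steps, on which a linearization cannot be trusted.

\begin{theorem}[Local-to-global inequality]\label{thm:main}
There are $C,K>0$, depending only on $\Omega,\calD,\delta,W,\alpha,\beta,b,L$, such that for all $g$ with $\|g\|_\beta\le b$,
\begin{align}
\En(E)-\En(H)&\le C\gamma(E)+K|H\sd E|^p&&\text{for all }E,H,\label{eq:sets}\\
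\pred_g(w,v)&\le C\,\Gamma(w)+K\|v-w\|_{L^1}^p&&\text{for all }w,v\in\BV_W(\Omega).\label{eq:main}
\end{align}
\end{theorem}

We first prove estimates with a linear remainder. They allow us to replace $E$ and $H$ by $\Lambda$-minimizers, for which we then construct a better splitting.

\subsubsection*{Estimates with a linear remainder}
\begin{lemma}\label{lem:cut}
For all $E,H$ and every Lipschitz function $\eta:\Omega\to[0,1]$, there is a set $G$ with $G\sd E\subset(H\sd E)\cap\{\eta>0\}$ and
\[
\int_\Omega\eta\dd(\mu_E-\mu_H)\le\En(E)-\En(G)+\int_{H\sd E}|\nabla\eta|\dd x .
\]
\end{lemma}
\begin{proof}
Let $v\coloneqq\eta\chi_H+(1-\eta)\chi_E$. The coarea formula and the product rule give
\[
\int_0^1\En(\{v>t\})\dd t=\TV(v)+\int_\Omega gv\dd x\le\En(E)+\int_\Omega\eta\dd(\mu_H-\mu_E)+\int_{H\sd E}|\nabla\eta|\dd x .
\]
We take $G=\{v>t\}$ for a suitable $t\in(0,1)$.
\end{proof}

\begin{lemma}\label{lem:linear}
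There is $\Lambda>0$, independent of $g$, such that for all $E,H$ and $D\in\calD$,
\begin{align}
\En(E)-\En(H)&\le N\gamma(E)+\Lambda|H\sd E|,\label{eq:lina}\\
\En(E)-\En(H)&\le(N+1)\gamma(E)+\Lambda|(H\sd E)\setminus D_\delta|+L|H\sd E|^p.\label{eq:linb}
\end{align}
\end{lemma}
\begin{proof}
If $\eta$ vanishes outside a patch, Lemma~\ref{lem:cut} gives
\[
\int_\Omega\eta\dd(\mu_E-\mu_H)\le\gamma(E)+L|(H\sd E)\cap\{\eta>0\}|^p+\int_{H\sd E}|\nabla\eta|\dd x .
\]
We sum this over the partition of unity $\eta_{D'}\coloneqq\zeta_{D'}/\sum_{D''}\zeta_{D''}$, $D'\in\calD$, and use $|A|^p\le|\Omega|^{p-1}|A|$. This proves \eqref{eq:lina}. For \eqref{eq:linb}, we sum over $\zeta_D$ and the functions $(1-\zeta_D)\eta_{D'}$. The latter vanish on $D_\delta$, and so do the gradients of all $N+1$ functions.
\end{proof}

\subsubsection*{Splitting between almost minimizers}
\begin{proposition}\label{prp:split}
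For every $\Lambda'>0$, there are $N_1,K_1>0$ with the following property. If $\|g\|_\beta\le b$ and $E,H$ are $\Lambda'$-minimizers, then there is a set $G$ with
\begin{equation}\label{eq:small}
G\sd E\subset H\sd E,\qquad\diam(G\sd E)\le\delta,
\end{equation}
and $\En(E)-\En(H)\le N_1\big(\En(E)-\En(G)\big)+K_1|H\sd E|^p$.
\end{proposition}
\begin{proof}
Let $\Delta\coloneqq|H\sd E|>0$. The constants $C,c>0$ below do not depend on $E,H,g$.

\textbf{Outline.} It suffices to find a bounded number of sets $G_i$ that satisfy \eqref{eq:small} and
\begin{equation}\label{eq:goal}
\sum_i\big(\En(G_i)-\En(E)\big)\le\En(H)-\En(E)+C\Delta^p .
\end{equation}
We then let $G$ be the set of least energy among $E$ and the $G_i$. Since $\En(E)-\En(H)\le(\Lambda'+b)\Delta$, the empty family will do if $\Delta$ exceeds a fixed $\Delta_0>0$. So we only consider small $\Delta$.

If $\Omega$ is smooth, we put $\hat\Omega\coloneqq\bar\Omega$. If $\Omega$ is a box, we extend $E,H,g$ by even reflection to a torus $\hat\Omega$ that consists of $2^d$ copies of $\Omega$. The perimeter of a subset of $\hat\Omega$ is at least the sum of its relative perimeters in the copies, with equality for reflected sets. Thus the reflected sets are $\Lambda'$-minimizers. For the same reason, \eqref{eq:goal} on $\hat\Omega$ implies \eqref{eq:goal} for the restrictions to at least one copy. We therefore work on $\hat\Omega$.

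\textbf{Graph coordinates.} Fix a $\Lambda'$-minimizer $E_0$ and let $\Sigma\coloneqq\Sigma_{E_0}$. By Proposition~\ref{prp:reg} and a partition of unity, there is a smooth vector field $X$ that is tangent to $\partial\hat\Omega$ and satisfies $X\cdot n_{E_0}>1$ on $\Sigma$. Let $\Psi_t$ be its flow. For small $t_0$, the map $(x,t)\mapsto\Psi_t(x)$ is a $C^1$ diffeomorphism of $\Sigma\times[-t_0,t_0]$ onto a neighborhood of $\Sigma$ in $\hat\Omega$. In these coordinates, $E_0$ is $\{t<0\}$ and $\dist(\Psi_t(x),x)\le\delta/8$. For Lipschitz $\varphi:\Sigma\to(-t_0,t_0)$, let $E[\varphi]$ equal $\{t<\varphi(x)\}$ in this neighborhood and $E_0$ outside of it.

Let $E$ be a $\Lambda'$-minimizer that is sufficiently close to $E_0$ in $L^1$. By Proposition~\ref{prp:reg}, it agrees with $E_0$ outside $\{|t|<t_0/2\}$, and $X\cdot n_E>1$ on $\Sigma_E$. Each flow segment therefore crosses $\Sigma_E$ exactly once. By the implicit function theorem, $E=E[\varphi_E]$ with $\|\varphi_E\|_{C^1(\Sigma)}\le C$. If $\Sigma=\emptyset$, this means $E=E_0$.

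Finitely many such $L^1$ neighborhoods cover the compact set of $\Lambda'$-minimizers. Let $\Delta_0\le1$ be a Lebesgue number of this cover. For $\Delta<\Delta_0$, the sets $E$ and $H$ are graphs over the same $\Sigma$, which is taken from a finite list. The function $u\coloneqq\varphi_H-\varphi_E$ satisfies
\begin{equation}\label{eq:u}
\|u\|_{L^1(\Sigma)}\le C\Delta,\qquad\|u\|_{L^\infty(\Sigma)}\le C\Delta^{1/d}.
\end{equation}
The second bound follows from the first because $\|u\|_{C^1}\le C$ and $\dim\Sigma=d-1$.

From now on, gradients and integrals are taken on $\Sigma$. The area formula gives
\[
\En(E[\varphi])=\mathrm{const}+\int_\Sigma\Big(A(x,\varphi,\nabla\varphi)+\int_0^{\varphi}q(x,t)\dd t\Big),
\]
where $q(x,t)=g(\Psi_t(x))\det D\Psi_t(x)\,X(x)\cdot n_{E_0}(x)$. In particular, $|q(x,t)-q(x,t')|\le C|t-t'|^\beta$. The integrand $A(x,t,\xi)$ is the Jacobian of $e\mapsto D\Psi_t(x)(e+(\xi\cdot e)X(x))$ on the tangent space at $x$. Since $X$ is transversal, expanding the exterior product gives $A(x,t,\xi)=|B(x,t)(1,\xi)|$ with an invertible linear map $B(x,t)$. This map and its $t$-derivatives are continuous in $(x,t)$. Hence, for bounded $\xi$, the second derivatives of $A$ in $(t,\xi)$ are bounded and $D^2_\xi A$ is uniformly positive definite.

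\textbf{Competitor construction.} We define a height $\tau\in(0,1]$ and a width $\ell$ by
\[
\Delta=\tau^{1+(d-2)(1-\beta)/2},\qquad\ell\coloneqq\min\{1,\delta/8\}\,\tau^{(1-\beta)/2}.
\]
These choices give
\begin{equation}\label{eq:scales}
\Delta^{1/d}\le C\ell,\qquad\tau^{\beta-1}\le\ell^{-2},\qquad\ell^{1-d}\Delta+\tau^\beta\ell\le C\tau^{(1+\beta)/2}=C\Delta^{p-1}.
\end{equation}
Take a fixed periodic grid of boxes of diameter at most $\delta/2$, and let $S$ be the $\ell$-neighborhood of its faces. The volume fraction of $S$ is at most $C\ell$. By averaging over translations of the grid, we may assume
\begin{equation}\label{eq:I}
I\coloneqq\int_{\Sigma\cap S}|u|\le C\ell\Delta .
\end{equation}
For the boundedly many closed cells $Q_i$ that meet $\hat\Omega$, let
\[
\psi_i\coloneqq\Big(1-\frac{\dist(\cdot,Q_i)}{\ell}\Big)_+^8,\qquad\eta_i\coloneqq\frac{\psi_i}{\sum_j\psi_j},\qquad\omega\coloneqq\sum_i\eta_i(1-\eta_i).
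\]
Then $0\le\omega\le1$, and $\omega=0$ outside $S$. With $\bar\psi_i\coloneqq\sum_{j\ne i}\psi_j$, we have $1\le\psi_i+\bar\psi_i\le C$ and thus
\begin{equation}\label{eq:eta}
|\nabla\eta_i|\le\bar\psi_i|\nabla\psi_i|+\psi_i|\nabla\bar\psi_i|\le C\ell^{-1}(\psi_i\bar\psi_i)^{7/8}\le C\ell^{-1}\omega^{7/8}.
\end{equation}
The competitors $G_i\coloneqq E[\varphi_E+\eta_iu]$ satisfy \eqref{eq:small}. By \eqref{eq:u} and \eqref{eq:scales}, $|u||\nabla\eta_i|\le C$, so all slopes below are bounded.

\textbf{Pointwise estimates.} Fix $x\in\Sigma$, and put $Z\coloneqq(u,\nabla u)$ and
\[
h(t,\xi)\coloneqq A(x,\varphi_E+t,\nabla\varphi_E+\xi)-A(x,\varphi_E,\nabla\varphi_E).
\]
The second derivative of $\lambda\mapsto h(\lambda Z)$ is at least $2c|\nabla u|^2-Cu^2$. This and Taylor's theorem give
\begin{align*}
h(\eta_iZ)&\le\eta_ih(Z)-\eta_i(1-\eta_i)\big(c|\nabla u|^2-Cu^2\big),\\
h\big(\eta_iu,\nabla(\eta_iu)\big)&\le h(\eta_iZ)+u\nabla\eta_i\cdot D_\xi h(0)+C|u||\nabla\eta_i|\big(|Z|+|u||\nabla\eta_i|\big).
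\end{align*}
We sum over $i$. The terms with $D_\xi h(0)$ cancel because $\sum_i\nabla\eta_i=0$. By \eqref{eq:eta} and Young's inequality,
\[
\sum_ih\big(\eta_iu,\nabla(\eta_iu)\big)-h(Z)\le-\frac c2\,\omega|\nabla u|^2+C\ell^{-2}\omega^{3/4}u^2 .
\]
For the volume term $k(t)\coloneqq\int_0^tq(x,\varphi_E+t')\dd t'$, the bound on the oscillation of $q$ gives $|k(\eta_iu)-\eta_ik(u)|\le C\eta_i(1-\eta_i)|u|^{1+\beta}$. Hence
\[
\sum_ik(\eta_iu)-k(u)\le C\omega|u|^{1+\beta}\le C\omega\big(\tau^\beta|u|+\tau^{\beta-1}u^2\big).
\]
We set $U\coloneqq\int_\Sigma\omega^{3/4}u^2$ and $V\coloneqq\ell^2\int_\Sigma\omega|\nabla u|^2$. Integration and \eqref{eq:scales} yield
\begin{equation}\label{eq:defect}
\sum_i\big(\En(G_i)-\En(E)\big)-\big(\En(H)-\En(E)\big)\le\ell^{-2}\Big(CU-\frac c2V\Big)+C\tau^\beta I .
\end{equation}

\textbf{A weighted Nash inequality.} Let $v\coloneqq\omega^{1/2}u$. By \eqref{eq:eta}, $|\nabla\omega^{1/2}|\le C\ell^{-1}\omega^{3/8}$. Thus $\|v\|_{L^2}^2\le U$ and $\ell^2\|v\|_{H^1}^2\le C(U+V)$. Since $\dim\Sigma\le6$, the Gagliardo--Nirenberg--Sobolev inequality gives
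\[
\|v\|_{L^3}\le C\|v\|_{H^1}^{(d-1)/6}\|v\|_{L^2}^{1-(d-1)/6}\le C\ell^{-(d-1)/6}(U+V)^{1/2}.
\]
The inequalities of Cauchy--Schwarz and Young now give, for every $\varepsilon>0$,
\[
U=\int_{\Sigma\cap S}|v|^{3/2}|u|^{1/2}\le C\ell^{-(d-1)/4}(U+V)^{3/4}I^{1/2}\le\varepsilon(U+V)+C_\varepsilon\ell^{1-d}I^2 .
\]
For a small fixed $\varepsilon$, the right-hand side of \eqref{eq:defect} is therefore at most
\[
C\ell^{-1-d}I^2+C\tau^\beta I\le C\Delta\big(\ell^{1-d}\Delta+\tau^\beta\ell\big)\le C\Delta^p,
\]
by \eqref{eq:I} and \eqref{eq:scales}. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma\coloneqq\gamma(E)$ and $\Delta\coloneqq|H\sd E|$, and let $\Lambda$ be as in Lemma~\ref{lem:linear}.

\textbf{Regularization.} Let $E'$ minimize $G\mapsto\En(G)+2\Lambda|G\sd E|$, and let $e\coloneqq|E'\sd E|$. By \eqref{eq:lina}, $2\Lambda e\le\En(E)-\En(E')\le N\gamma+\Lambda e$. Consequently,
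\begin{equation}\label{eq:e}
\Lambda e\le N\gamma,\qquad0\le\En(E)-\En(E')\le2N\gamma .
\end{equation}
The triangle inequality gives $\En(E')\le\En(G)+2\Lambda|G\sd E'|$ for all $G$. If $\En(H)\ge\En(E')$, then \eqref{eq:sets} follows from \eqref{eq:e}. Otherwise, let $H'$ minimize $G\mapsto\En(G)+4\Lambda|G\sd H|$. Then
\[
4\Lambda|H'\sd H|\le\En(H)-\En(H')\le\En(E')-\En(H')\le2\Lambda\big(e+\Delta+|H'\sd H|\big).
\]
Hence $|H'\sd H|\le e+\Delta$ and $|H'\sd E'|\le2(e+\Delta)$. Both $E'$ and $H'$ are $(4\Lambda+b)$-minimizers.

\textbf{Proof of \eqref{eq:sets}.} Let $G$ be the set that Proposition~\ref{prp:split} provides for $E',H'$. By \eqref{eq:small}, $G\sd E'\subset D_\delta$ for some $D\in\calD$, and $|G\sd E|\le3e+2\Delta$. Thus \eqref{eq:linb} gives
\[
\En(E')-\En(G)\le\En(E)-\En(G)\le(N+1)\gamma+\Lambda e+L(3e+2\Delta)^p .
\]
Since $\En(H')\le\En(H)$, we obtain
\[
\En(E)-\En(H)\le2N\gamma+N_1\big((N+1)\gamma+\Lambda e+L(3e+2\Delta)^p\big)+K_1(2e+2\Delta)^p .
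\]
Together with $e^p\le|\Omega|^{p-1}e$ and \eqref{eq:e}, this proves \eqref{eq:sets}.

\textbf{Proof of \eqref{eq:main}.} We define $\En$ with $g/\alpha$ in place of $g$, and $\gamma$ with $L(w_M-w_1)^p/\alpha$ in place of $L$. Let $a_j\coloneqq w_{j+1}-w_j\ge1$, $E_j\coloneqq\{w>w_j\}$, and $H_j\coloneqq\{v>w_j\}$. The coarea formula gives
\[
\pred_g(w,v)=\alpha\sum_{j<M}a_j\big(\En(E_j)-\En(H_j)\big),
\]
and $|H_j\sd E_j|\le\|v-w\|_{L^1}$. By \eqref{eq:sets}, it remains to show $\alpha\gamma(E_j)\le\Gamma(w)$.

Let $G\sd E_j\subset D\in\calD$ and $\En(G)\le\En(E_j)$. The function $\tilde v\coloneqq w_1+\sum_{k\ne j}a_k\chi_{E_k}+a_j\chi_G$ has values in $[w_1,w_M]$ and satisfies $\pred_g(w,\tilde v)\ge\alpha(\En(E_j)-\En(G))$. We round it to
\[
v_\theta\coloneqq w_1+\sum_{k<M}a_k\chi_{\{\tilde v>w_k+\theta a_k\}},\qquad\theta\in(0,1).
\]
These functions are $W$-valued and equal $w$ outside $G\sd E_j$. The averages of $v_\theta$ and $\TV(v_\theta)$ over $\theta$ are $\tilde v$ and $\TV(\tilde v)$. Thus $\pred_g(w,v_\theta)\ge\pred_g(w,\tilde v)$ for some $\theta$. The claim follows from $\|v_\theta-w\|_{L^1}\le(w_M-w_1)|G\sd E_j|$.
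\end{proof}

\section{Convergence Analysis of Block-SLIP}\label{sec:slip}
We use the regularity assumption of \cite[Assumption 4.1]{BM} and add a bound on the gradient.

\begin{assumption}\label{ass:F}
Let $F:L^1(\Omega)\to\R$ be continuously Fr\'echet differentiable. Let $\|\nabla F(w)-\nabla F(v)\|_{L^\infty}\le L_F\|w-v\|_{L^1}$ for all $w,v$ with values in $[w_1,w_M]$. Let $\|\nabla F(w)\|_\beta\le b$ for all $w\in\BV_W(\Omega)$.
\end{assumption}
For $\beta=0$, the last condition follows from the Lipschitz bound. The assumption also implies that $J$ is bounded below on $\BV_W(\Omega)$.

Block-SLIP \cite[Section 4]{BM} has parameters $\sigma\in(0,1)$ and $\Delta^0>0$. In iteration $n$, it solves \eqref{eq:trp} with $w=w^n$ and $g=g^n\coloneqq\nabla F(w^n)$ on every patch $D$, for the radii $\Delta_k\coloneqq2^{-k}\Delta^0$, $k=0,1,\dots$. Let $\pred^{k,D}$ be the optimal value, and let $\ared^{k,D}$ be the reduction of $J$ achieved by the computed solution. Work on $D$ stops at the first index $k=k_D\le\infty$ for which one of the following holds:
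\begin{enumerate}
\item[(a)] $\ared^{k,D}\ge\sigma\pred^{k,D}>0$, in which case the step is recorded;
\item[(b)] $\pred^{k,D}=0$;
\item[(c)] an already recorded step reduces $J$ by at least $\pred^{k,D}+L_F\Delta_k$.
\end{enumerate}
The next iterate is at least as good as every recorded step. Once a step is recorded, all $k_D$ are finite by (c) and \eqref{eq:reject} below. If no step is ever recorded, we set $w^{n+1}\coloneqq w^n$.

\begin{theorem}\label{thm:slip}
Let Assumption~\ref{ass:F} hold. There are constants $C,C',K,K'>0$, independent of $w^0$, such that the iterates of block-SLIP have the following properties.
\begin{enumerate}
\item For all $n$ and all $v\in\BV_W(\Omega)$,
\[
\pred_{g^n}(w^n,v)\le C\big(J(w^n)-J(w^{n+1})\big)+K\|v-w^n\|_{L^1}^p .
\]
\item Call $w^n$ \emph{$\varepsilon$-critical} if \eqref{eq:trp} with $D=\Omega$ and $\Delta=(\varepsilon/(2K))^{1/(p-1)}$ has optimal value at most $\varepsilon\Delta$. All but at most $C'(J(w^0)-\inf J)\,\varepsilon^{-p/(p-1)}$ iterates are $\varepsilon$-critical.
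\item The iterates have an accumulation point in $L^1(\Omega)$. Every such point $\bar w$ satisfies
\begin{equation}\label{eq:opt}
J(v)\ge J(\bar w)-K'\|v-\bar w\|_{L^1}^p\quad\text{for all }v\in\BV_W(\Omega).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $d_n\coloneqq J(w^n)-J(w^{n+1})\ge0$. In each of the cases (a)--(c), we have $d_n\ge\sigma\pred^{k_D,D}$. Taylor's theorem gives $|\ared^{k,D}-\pred^{k,D}|\le L_F\Delta_k^2/2$. For $k<k_D$, we have $\ared^{k,D}<\sigma\pred^{k,D}$ and therefore
\begin{equation}\label{eq:reject}
\pred^{k,D}\le\frac{L_F\Delta_k^2}{2(1-\sigma)} .
\end{equation}
Let $v\in\BV_W(\Omega)$ equal $w^n$ outside $D$, and let $\Delta_{k+1}<\|v-w^n\|_{L^1}\le\Delta_k$ for some $k\ge0$. If $k\ge k_D$, then $v$ is feasible for the radius $\Delta_{k_D}$. Otherwise, \eqref{eq:reject} applies. In both cases,
\begin{equation}\label{eq:patchdec}
\pred_{g^n}(w^n,v)\le\frac{d_n}{\sigma}+\frac{2L_F}{1-\sigma}\|v-w^n\|_{L^1}^2 .
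\end{equation}
Choose $0<r\le2\delta/3$ with $(w_M-w_1)|B_{3r}|\le\Delta^0$, and cover $\Omega$ by finitely many balls $B_r(x_j)$ with $x_j\in\Omega$. The sets $\Omega\cap B_{3r}(x_j)$ satisfy Assumption~\ref{ass} with $r$ in place of $\delta$. Each of them lies in a patch, and every step supported in one of them has length at most $\Delta^0$. For this family and $L\coloneqq2L_F(\Delta^0)^{2-p}/(1-\sigma)$, \eqref{eq:patchdec} gives $\Gamma(w^n)\le d_n/\sigma$. The first claim now follows from Theorem~\ref{thm:main}.

If $w^n$ is not $\varepsilon$-critical, the first claim gives $Cd_n\ge\varepsilon\Delta/2$. Summation proves the second claim.

The values $\TV(w^n)$ are bounded, so feasible accumulation points exist. The first claim and Taylor's theorem give $J(w^n)-J(v)\le Cd_n+K'\|v-w^n\|_{L^1}^p$. Since $d_n\to0$ and $J$ is lower semicontinuous, \eqref{eq:opt} follows.
\end{proof}

\begin{remark}
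The iteration bound is $O(\varepsilon^{-(d+1)})$ for $\beta=0$ and $O(\varepsilon^{-2})$ for $\beta=1$. The latter is the order that \eqref{eq:patchdec} gives for SLIP without decomposition.

A local variation with parameter $t$ moves $\bar w$ by $O(|t|)$ in $L^1$ \cite[Lemma 3.8]{MS}. Thus \eqref{eq:opt} implies stationarity in the sense of \cite{BM,MS} whenever $\nabla F(\bar w)\in C(\bar\Omega)$. The converse is false. For $F=0$, a $2\times2$ checkerboard is stationary, but rounding off its central corners violates \eqref{eq:opt}.
\end{remark}

\section{Convergence Analysis of the Primal Schwarz Method}\label{sec:schwarz}
Let $f\in L^\infty(\Omega)$, and let $u^*$ solve \eqref{eq:rof}. For bounded $u\in\BV(\Omega)$, let $T_Du$ be the unique minimizer of $R$ among the functions that equal $u$ outside $D$. A \emph{sweep} applies every $T_D$, $D\in\calD$, once. The order is arbitrary and may change from sweep to sweep. We denote the result of $n$ sweeps by $u^n$.

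A set of finite perimeter is \emph{indecomposable} if it has no partition into two sets of positive measure whose perimeters in $\R^d$ add up to its own. Every bounded set of finite perimeter has an at most countable partition into indecomposable components whose perimeters add up \cite[Theorem 1]{ACMM}. In particular, the gradients of their characteristic functions are mutually singular.

\begin{definition}
A \emph{plateau} of $u^*$ is an indecomposable set $A\subset\Omega$ of positive measure on which $u^*$ is constant. The \emph{overhang} of $u^*$ is
\[
m\coloneqq\sup_{A\text{ plateau}}\ \min_{D\in\calD}|A\setminus D_{2\delta}|,
\]
with $m\coloneqq0$ if there is no plateau.
\end{definition}

\begin{theorem}\label{thm:schwarz}
Let the sets $D_{3\delta}$, $D\in\calD$, cover $\Omega$. Let $u^0\in\BV(\Omega)$ and $\|f\|_{L^\infty},\|u^0\|_{L^\infty}\le B$. Then
\[
\|u^n-u^*\|_{L^2}\le C\big(n^{-1/(d+2)}+m^{1/(d+1)}\big)\quad\text{for all }n\ge1,
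\]
where $C$ depends only on $\Omega,\calD,\delta,\alpha,B$.
\end{theorem}

The proof uses the energies
\[
\En_s(E)\coloneqq P(E)+\frac1\alpha\int_E(s-f)\dd x,\qquad s\in\R.
\]
By Lemma~\ref{lem:levels}, $\{u^*>r\}$ and $\{u^*\ge r\}$ minimize $\En_r$ for every $r$. Let $H$ be one of these two sets. Then \eqref{eq:sub} gives $\En_r(G\cap H)\le\En_r(G)$, and so
\begin{equation}\label{eq:gain}
\En_s(G)-\En_s(G\cap H)\ge\frac{s-r}{\alpha}|G\setminus H|\quad\text{for all }G\text{ and }s>r .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:schwarz}]
\textbf{Outline.} The gain in \eqref{eq:gain} is linear in the removed volume. If little can be gained on patches, \eqref{eq:sets} then forces this volume to be either very small or large. As $r$ increases, it can pass from small to large only across a plateau, and the bound on the overhang prevents that.

\textbf{Reduction to a monotone sequence.} Let $\bar u^n$ be the iterates that start from the constant $B$ and use the same order of patches. By Lemma~\ref{lem:levels}, $u^n\le\bar u^n$, and no patch update increases the latter sequence. Fix $s\in(-B,B)$ outside a null set, so that after each update on a patch $D$, the superlevel set at height $s$ is minimal on $D$ for $\En\coloneqq\En_s$. These superlevel sets are nested, and their energies do not increase.

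Let $b\coloneqq2B/\alpha$. Over all sweeps, the energy of the superlevel set drops by at most $2b|\Omega|$ and its volume by at most $|\Omega|$. Therefore, in one of the first $n$ sweeps, the successive superlevel sets $E\coloneqq E_0\supset\dots\supset E_N$ satisfy
\begin{equation}\label{eq:sweep}
\En(E_0)-\En(E_N)+|E_0\setminus E_N|\le C/n .
\end{equation}
Moreover, $\{u^n>s\}\subset E$.

\textbf{Little descent is left on patches.} We define $\gamma$ with $L=0$ and the family $\{D_\delta\mid D\in\calD\}$, which satisfies Assumption~\ref{ass}. We claim that $\gamma(E)\le C/n$.

Let $G\sd E\subset D_\delta$, where $D$ is the $i$-th patch of the sweep, and let $\zeta\coloneqq\zeta_D$. We apply Lemma~\ref{lem:cut} to $(E_i,G,\zeta)$ and to $(E_j,E_{j-1},1-\zeta)$. The resulting sets differ from $E_i$ and $E_j$ only in the $i$-th and $j$-th patch, respectively. Minimality thus gives
\begin{align*}
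\int_\Omega\zeta\dd(\mu_{E_i}-\mu_G)&\le\delta^{-1}|E\setminus E_i|,\\
\int_\Omega\zeta\dd(\mu_{E_{j-1}}-\mu_{E_j})&\le\En(E_{j-1})-\En(E_j)+\delta^{-1}|E_{j-1}\setminus E_j| .
\end{align*}
The measures $\mu_E$ and $\mu_G$ agree on the open set $\{\zeta<1\}$, so $\En(E)-\En(G)=\int_\Omega\zeta\dd(\mu_E-\mu_G)$. We add the first inequality and the second ones for $j\le i$. The claim follows from \eqref{eq:sweep}.

\textbf{A gap for the removed volume.} Let $\kappa\coloneqq C_*(n^{-1/(d+2)}+m^{1/(d+1)})$, where $C_*\ge1$ is chosen below. We may assume $\kappa\le1$, because $|u^n-u^*|\le2B$. Call $G\subset E$ \emph{efficient} if $\En(E)-\En(G)\ge\kappa|E\setminus G|$. For such $G$ and $a\coloneqq|E\setminus G|$, \eqref{eq:sets} with $\beta=0$ gives $\kappa a\le C_1/n+Ka^{1+1/d}$. Hence
\begin{equation}\label{eq:gap}
a\le a_0\coloneqq\frac{2C_1}{n\kappa}\qquad\text{or}\qquad a>a_1\coloneqq\Big(\frac{\kappa}{2K}\Big)^d .
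\end{equation}
Suppose in addition that $|(E\setminus G)\setminus D_{2\delta}|\le a_0+m$ for some $D\in\calD$. Then \eqref{eq:linb} gives
\[
\kappa a\le C_2\Big(\frac1{n\kappa}+m\Big)\le2C_2C_*^{-(d+1)}\kappa^{d+1},
\]
where $C_2$ does not depend on $C_*$. We fix $C_*$ so large that this implies $a\le a_1$, and that $a_0<a_1$. By \eqref{eq:gap}, every efficient $G$ then satisfies
\begin{equation}\label{eq:cross}
\min_{D\in\calD}|(E\setminus G)\setminus D_{2\delta}|\le a_0+m\quad\Longrightarrow\quad|E\setminus G|\le a_0 .
\end{equation}

\textbf{Continuation in the level.} The function $a(r)\coloneqq|E\cap\{u^*\le r\}|$ is nondecreasing, right-continuous, and zero for $r<-B$. For $r\le s-\alpha\kappa$, the sets $E\cap\{u^*>r\}$ and $E\cap\{u^*\ge r\}$ are efficient by \eqref{eq:gain}. We claim that $a(s-\alpha\kappa)\le a_0$.

Otherwise, \eqref{eq:gap} and right-continuity give a smallest $r\le s-\alpha\kappa$ with $a(r)>a_0$. Put $G_0\coloneqq E\cap\{u^*\ge r\}$ and $G_\infty\coloneqq E\cap\{u^*>r\}$. Then $|E\setminus G_0|\le a_0$. Let $A_1,A_2,\dots$ be the indecomposable components of $G_0\setminus G_\infty$. They are plateaus of $u^*$. Let $G_k\coloneqq G_{k-1}\setminus A_k$.

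Vector measures $\nu,\nu_1,\nu_2$ with $\nu_1\perp\nu_2$ satisfy $|\nu+\nu_1+\nu_2|-|\nu+\nu_2|=|\nu+\nu_1|-|\nu|$. We use this with $\nu=D\chi_{G_\infty}$, $\nu_1=D\chi_{A_k}$, and $\nu_2=\sum_{j>k}D\chi_{A_j}$. Together with \eqref{eq:gain} for $H=\{u^*>r\}$, we obtain
\[
\En(G_{k-1})-\En(G_k)=\En(G_\infty\cup A_k)-\En(G_\infty)\ge\kappa|A_k| .
\]
Thus all $G_k$ are efficient. By the definition of $m$ and \eqref{eq:cross}, $|E\setminus G_{k-1}|\le a_0$ implies $|E\setminus G_k|\le a_0$. Induction gives $a(r)=|E\setminus G_\infty|\le a_0$, a contradiction.

\textbf{Error bound.} We have shown $|\{u^*+\alpha\kappa\le s<u^n\}|\le a_0$ for a.e.\ $s\in(-B,B)$. Integration in $s$ gives $\int_\Omega(u^n-u^*-\alpha\kappa)_+\dd x\le2Ba_0$. Replacing $(f,u^0)$ by $(-f,-u^0)$ gives the same bound for $u^*-u^n$. Since $|u^n-u^*|\le2B$ and $a_0\le2C_1\kappa^{d+1}$, we conclude
\[
\|u^n-u^*\|_{L^2}\le\alpha\kappa|\Omega|^{1/2}+(8B^2a_0)^{1/2}\le C\kappa .\qedhere
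\]
\end{proof}

We turn to the converse. Call $f$ \emph{simple} if every $\En_r$, $r\in\R$, has at most two minimizers. By Lemma~\ref{lem:generic}, the simple data contain a dense $G_\delta$ subset of $L^\infty(\Omega)$, and of $C^j(\bar\Omega)$ for each $j\ge0$.

\begin{theorem}\label{thm:converse}
Let $f$ be simple, and let $u^*$ have a plateau that is contained in no patch. Then the iterates that start from a constant $B>\|f\|_{L^\infty}$ stay bounded away from $u^*$ in $L^1(\Omega)$, for every order of the patches.
\end{theorem}
\begin{proof}
Let $r<B$ be the value on this plateau. The set $A\coloneqq\{u^*=r\}$ is contained in no patch. The only minimizers of $\En_r$ are $E^+\coloneqq\{u^*\ge r\}$ and $E^-\coloneqq E^+\setminus A$.

\textbf{Barrier construction.} For $s>r$, let $E_s$ minimize $\En_s$ subject to $|E_s\sd E^+|\le|A|/2$. Let $G_{s,D}$ minimize $\En_s$ among the sets that equal $E_s$ outside $D$. Both sets have energy at most $\En_s(E^+)$. They are therefore precompact in $L^1$ as $s\searrow r$, and all their limits minimize $\En_r$.

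The constraint forces $E_s\to E^+$. Hence every limit of $G_{s,D}$ equals $E^+$ outside $D$. This excludes $E^-$, so $G_{s,D}\to E^+$. Consequently, there is $s\in(r,B)$ for which all $G_{s,D}$ satisfy the constraint. For this $s$, the set $E_s$ is minimal for $\En_s$ on every patch.

\textbf{Invariance.} Let $u\ge s$ on $E_s$. For a.e.\ $s'<s$, the set $H\coloneqq\{T_Du>s'\}$ is minimal on $D$ for $\En_{s'}$, and $E_s\setminus H\subset D$. Thus $\En_{s'}(H\cup E_s)\ge\En_{s'}(H)$, and \eqref{eq:sub} gives $\En_{s'}(E_s\cap H)\le\En_{s'}(E_s)$. It follows that
\[
0\le\En_s(E_s\cap H)-\En_s(E_s)\le-\frac{s-s'}{\alpha}|E_s\setminus H| .
\]
Therefore $T_Du\ge s$ on $E_s$. By induction, $u^n-u^*\ge s-r$ on $E_s\cap A$ for all $n$, and this set has measure at least $|A|/2$.
\end{proof}

\begin{corollary}[Critical overlap]\label{cor:threshold}
Let $\Omega_1,\dots,\Omega_N$ be a partition of $\Omega$. For $t>0$, consider the patches $\Omega_i^t\coloneqq\{x\in\Omega\mid\dist(x,\Omega_i)<t\}$, and let
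\[
t^*\coloneqq\inf\{t>0\mid\text{every plateau of $u^*$ is contained in some }\Omega_i^t\}.
\]
If $t>t^*$, then $\|u^n-u^*\|_{L^2}=O(n^{-1/(d+2)})$ for every bounded $u^0\in\BV(\Omega)$. If $0<t<t^*$ and $f$ is simple, then the iterates do not converge to $u^*$ for any constant $u^0>\|f\|_{L^\infty}$.
\end{corollary}
\begin{proof}
For $t>t^*$, any $0<\delta<(t-t^*)/3$ gives $m=0$, and Theorem~\ref{thm:schwarz} applies. For $t<t^*$, Theorem~\ref{thm:converse} applies.
\end{proof}

\section{Optimality of the Exponent}\label{sec:examples}
In this section, $\Omega=(-1,1)^d$, all patches have diameter at most $1/2$, and $E=\{x_d<0\}$. We write $x=(x_1,y,t)$ with $y\in\R^{d-2}$.

\begin{theorem}\label{thm:sharp}
For every $\beta\in[0,1]$, there are $g$ with $\|g\|_\beta<\infty$, a constant $c>0$, and sets $H_k\ne E$ with $H_k\to E$ in $L^1$ such that $E$ is minimal on every patch and
\[
\En(E)-\En(H_k)\ge c\,|H_k\sd E|^p\quad\text{for all }k.
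\]
\end{theorem}
For $W=\{0,1\}$, $\alpha=1$, and $F(w)=(g,w)_{L^2}$, block-SLIP thus never leaves $\chi_E$. Hence $p$ cannot be increased in \eqref{eq:sets}, \eqref{eq:main}, or \eqref{eq:opt}.

\begin{proof}
The sets $H_k\setminus E$ will be thin ridges that cross $\Omega$ in the $x_1$ direction. We define $g$ through calibrations.

\textbf{One ridge.} Let $0<\tau<1/8$, $\ell\coloneqq\tau^{(1-\beta)/2}$, and $\varepsilon\coloneqq\tau/\ell$. Put
\[
\rho(y)\coloneqq\Big(1+\ell^{-2}\sum_j\sin^2\frac{\pi y_j}{2}\Big)^{1/2},\qquad\varphi\coloneqq\tau e^{-\rho},\qquad H\coloneqq\{t<\varphi(y)\}.
\]
Since $\rho\ge|y|/\ell$, we have $|H\setminus E|\le C\tau\ell^{d-2}$. Fix a smooth $h_0\not\equiv0$ with values in $[0,1/4]$ and compact support in $\{|y|<1,\ e^{-3}<t<e^{-2}\}$. Let $h\coloneqq\varepsilon h_0(y/\ell,t/\tau)$. Since $\rho<2$ for $|y|\le\ell$, the support of $h$ lies strictly between $\{t=0\}$ and the graph of $\varphi$. Because $\varepsilon=(\tau\ell^{d-2})^{p-1}$,
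\begin{equation}\label{eq:h}
\int_{H\setminus E}h\dd x=c_0\,\varepsilon\tau\ell^{d-2}\ge c\,|H\setminus E|^p .
\end{equation}
Choose a smooth $\theta:\R\to[0,1]$ that equals one on $[\min\varphi,\tau]$, is supported in $(\frac12\min\varphi,2\tau)$, and satisfies $|t\theta'|+|t^2\theta''|\le C$. Define
\[
a\coloneqq\theta(t)\,t\,\nabla\rho(y),\qquad z\coloneqq\sqrt{\frac{1-4h^2}{1+|a|^2}}\;(0,a,1),\qquad g_\tau\coloneqq-\dvg z-h .
\]
Outside a slab $\{\tau'<t<2\tau\}$ with $\tau'>0$, we have $z=e_d$ and $h=g_\tau=0$. The field $z$ equals $n_H$ on the graph of $\varphi$, and it is tangent to the faces $y_j=\pm1$.

For $i+j\le2$, the derivatives $D_y^i\partial_t^j$ of $|a|^2$ and $h^2$ are $O(\varepsilon^2\ell^{-i}\tau^{-j})$. If also $j\le1$, those of $a$ and $h$ are $O(\varepsilon\ell^{-i}\tau^{-j})$. We have $\varepsilon\le\varepsilon/\ell=\varepsilon^2/\tau=\tau^\beta$ and $\tau\le\ell$. It follows that $|g_\tau|\le C\tau^\beta$ and $|\nabla g_\tau|\le C\tau^{\beta-1}$. Hence $\|g_\tau\|_\beta\le C$, uniformly in $\tau$.

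\textbf{Superposition.} Choose $\tau_k\searrow0$ so fast that the slabs are disjoint. Denote the corresponding objects by $H_k,h_k,z_k,g_k$. Then $g\coloneqq\sum_kg_k$ satisfies $\|g\|_\beta<\infty$. For $k_0\in\mathbb N$ and $s=\pm1$, consider the smooth fields
\[
Z\coloneqq e_d+\sum_{k\le k_0}(z_k-e_d),\qquad Z^s\coloneqq Z+(x_1-s)\sum_{k\le k_0}h_k\,e_1 .
\]
We have $|Z^s|\le1$, $\dvg Z^s=-\sum_{k\le k_0}g_k$, and $Z^s=n_E$ on $\{t=0\}$. Moreover, $Z^s$ is tangent to the faces $y_j=\pm1$ and $x_1=s$.

\textbf{Minimality on patches.} Let $G\sd E\subset D$. If $\bar D$ meets $\{|t|=1\}$, then $g=0$ on $D$ and $G=E$ near $\{t=0\}$, so $\En(G)\ge\En(E)$. Otherwise, choose $s$ such that $\bar D$ misses the face $x_1=-s$. The Gauss--Green formula gives
\[
\int_\Omega(\chi_G-\chi_E)\dvg Z^s\dd x\le P(G)-P(E).
\]
Letting $k_0\to\infty$ proves $\En(G)\ge\En(E)$.

\textbf{Global descent.} For $k\le k_0$, the field $Z$ is the outer normal of both $E$ and $H_k$, and it is tangent to all lateral faces. Hence $P(H_k)-P(E)=-\sum_{j\le k_0}\int_{H_k\setminus E}(g_j+h_j)\dd x$. Letting $k_0\to\infty$ gives $\En(E)-\En(H_k)\ge\int_{H_k\setminus E}h_k\dd x$. The claim follows from \eqref{eq:h}.
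\end{proof}

\begin{remark}[Cartesian grids]\label{rem:grid}
For functions that are piecewise constant on a Cartesian grid, $\TV$ equals $\TV_1(w)\coloneqq\sum_j|D_jw|(\Omega)$. This is the discretization in the experiments of \cite{BM}. With $\TV_1$ in place of $\TV$, Theorem~\ref{thm:main} fails for every exponent greater than one, even for $g\equiv-1$.

Indeed, let $G\sd E$ lie in a patch. Almost every line parallel to $e_d$ still carries a jump of $\chi_G$. A line parallel to $e_1$ meets $G\sd E$ in length at most $1/2$, and it carries a jump if this length is positive. Thus $\TV_1(\chi_G)\ge\TV_1(\chi_E)+2|G\sd E|$, and $E$ is minimal on every patch. But raising the whole interface reduces the energy by exactly the added volume. This obstruction persists under mesh refinement.
\end{remark}

\appendix
\section{Auxiliary Results}
The first lemma adapts standard arguments \cite{Ch,Li} to the patch problems.

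\begin{lemma}\label{lem:levels}
Let $u,u'\in\BV(\Omega)$ and $|f|,|u|,|u'|\le B$.
\begin{enumerate}
\item We have $|T_Du|\le B$, and $u\le u'$ implies $T_Du\le T_Du'$.
\item Every sequence of patch updates that starts from the constant $B$ is nonincreasing.
\item For a.e.\ $s$, the set $\{T_Du>s\}$ is minimal on $D$ for $\En_s$.
\item For every $r$, the sets $\{u^*>r\}$ and $\{u^*\ge r\}$ minimize $\En_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Truncation at $\pm B$ does not increase $R$, and $R(v\wedge v')+R(v\vee v')\le R(v)+R(v')$. The first claim follows from this and the uniqueness of $T_Du$.

Call $u$ a supersolution if $R(v)\ge R(u)$ for all $v\ge u$. The constant $B$ is one. A supersolution $u$ satisfies $R(v\wedge u)\le R(v)$ for all $v$. The choice $v=T_Du$ gives $T_Du\le u$. If $v\ge T_Du$, then $v\wedge u=u$ outside $D$, so $R(v)\ge R(v\wedge u)\ge R(T_Du)$. Thus $T_Du$ is again a supersolution, and the second claim follows.

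For each $s$ with $P(\{u>s\})<\infty$, let $G_s$ minimize $\En_s$ among the sets that equal $\{u>s\}$ outside $D$. For $s<s'$, we compare $G_s$ with $G_s\cup G_{s'}$ and $G_{s'}$ with $G_s\cap G_{s'}$. By \eqref{eq:sub}, this gives $(s'-s)|G_{s'}\setminus G_s|\le0$. Hence there is $\tilde v$ with $|\tilde v|\le B$, $\tilde v=u$ outside $D$, and $\{\tilde v>s\}=G_s$ for a.e.\ $s$. Every $v$ with $|v|\le B$ satisfies
\[
R(v)=R(-B)+\alpha\int_{-B}^B\En_s(\{v>s\})\dd s .
\]
Therefore $\tilde v=T_Du$, which proves the third claim. For the fourth, we take $D=\Omega$, let $s\searrow r$ or $s\nearrow r$, and use the lower semicontinuity of $P$.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $Y$ be $L^\infty(\Omega)$ or $C^j(\bar\Omega)$. The simple data contain a dense $G_\delta$ subset of $Y$.
\end{lemma}
\begin{proof}
Let $O_\varepsilon$ be the set of $f\in Y$ for which no $\En_r$ has three minimizers with pairwise $L^1$ distances at least $\varepsilon$. By Baire's theorem, it suffices to show that $O_\varepsilon$ is open and dense. For $|r|>\|f\|_{L^\infty}$, the minimizer is unique. For all other $r$, the minimizers have perimeter at most $2\|f\|_{L^\infty}|\Omega|/\alpha$. By compactness, the complement of $O_\varepsilon$ is closed.

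Fix $f\in Y$. Consider the triples of characteristic functions that have pairwise distances at least $\varepsilon$ and perimeters at most $2(\|f\|_{L^\infty}+1)|\Omega|/\alpha$. They form a compact set, and each of them is affinely independent. Hence there are polynomials $\phi=(1,\phi_1,\dots,\phi_k)$ such that the three vectors $\int_E\phi\dd x$ are affinely independent for every such triple. The function
\[
\R^{k+1}\ni y\mapsto\max_E\Big(\int_E(f+y\cdot\phi)\dd x-\alpha P(E)\Big)
\]
is finite and convex, and every maximizer $E$ provides the subgradient $\int_E\phi\dd x$. The points at which a finite convex function on $\R^{k+1}$ has a subdifferential of dimension at least two form a set of Hausdorff dimension at most $k-1$ \cite{AAC}. Its projection onto $(y_1,\dots,y_k)$ is a null set. For all small $(y_1,\dots,y_k)$ outside this null set, the choice $y_0=-r$ shows that $f+\sum_{i\ge1}y_i\phi_i\in O_\varepsilon$.
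\end{proof}

\end{document}
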